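\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ob}{\mathbb O}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\T}{\mathsf T}
\newcommand{\nF}[1]{\|#1\|_F}
\newcommand{\nS}[1]{\|#1\|_2}
\newcommand{\rc}[1]{[\![\nabla #1]\!]}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dft}{def}
\allowdisplaybreaks

\title{The communication cost of Procrustes alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

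\begin{document}
\maketitle

\begin{abstract}
A spectral method returns a basis that is determined only up to an orthogonal transformation. Machines that solve similar eigenvalue problems must therefore align their answers before they can average them or use them as common coordinates. The usual remedy is to send a $d\times r$ reference solution to every machine. We determine how much communication alignment needs. If two $r$-dimensional subspaces of $\R^d$ are within Procrustes distance $\varepsilon\sqrt r$, then choosing bases within distance $\alpha\varepsilon\sqrt r$ costs $e^{-\Theta(\alpha^2)}\varepsilon^2r^2$ bits, up to an additive constant. This holds for $d\ge Cr$ and $C\le\alpha\le c\sqrt{\log\min\{r,1/\varepsilon\}}$. The upper bound uses shared randomness and one message, whose length does not depend on $d$. The lower bound allows any number of rounds, and comes from a quantitative form of the obstruction given by the first Pontryagin class. As a consequence, order $\varepsilon^2r^2$ bits are necessary and sufficient for two machines to obtain the quadratic error guarantee of Procrustes averaging by aligning locally. In PCA with $n$ samples per machine and a constant eigengap, agreeing on principal coordinates costs order $r^2d/n$ bits.
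\end{abstract}

\section{Overview \& Background}

Many distributed estimators solve a problem separately on each machine and then average the answers. This works only if the answers are expressed in the same coordinates. For spectral methods they need not be: if the columns of $V$ form an orthonormal basis of an eigenspace, so do those of $VZ$ for every orthogonal $Z$.

For a single eigenvector the ambiguity is a sign, and it is nearly free to remove. The machines draw a common Gaussian vector, and each one chooses the sign that makes its inner product with this vector positive. Two lines at angle $\varepsilon$ receive inconsistent signs with probability $\varepsilon/\pi$, and nothing is communicated.

For eigenspaces of dimension $r>1$, Charisopoulos, Benson and Damle~\cite{CBD21} rotate every local basis towards a reference solution by solving an orthogonal Procrustes problem. The average of the rotated bases is as accurate as the centralized estimator, up to a term that is quadratic in the local errors. They note that the rotations can be done locally once the reference has been broadcast~\cite[Remark 2]{CBD21}, which costs $dr$ real numbers. They also explain why an existing sign convention cannot replace this step.

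This leaves a basic question. Is a reference solution needed, or could a better convention, or a much shorter message, do the same job? The question matters whenever the machines themselves must hold matching bases, for example when the network only computes sums, or when local embeddings feed a shared model.

\subsection{Contribution \& outline}

We determine the trade-off between communication and the quality of alignment. For subspaces within Procrustes distance $\varepsilon\sqrt r$, aligning to within a factor $\alpha$ of that distance costs
\[
e^{-\Theta(\alpha^2)}\,\varepsilon^2r^2\quad\text{bits}
\]
(Theorem~\ref{thm:main}). Thus the ambient dimension plays no role, the dependence on $r$ is quadratic, and a constant-factor loss in accuracy buys only a constant-factor saving.

The upper bound replaces the reference solution by a very noisy random copy of it, which the other machines can identify from a short hash (Algorithm~\ref{alg:main}). The lower bound is the main contribution. It follows from a large deviation inequality: any two rules for choosing bases agree on a random pair of nearby subspaces with probability at most $\exp(-e^{-C\alpha^2}\varepsilon^2r^2)$ (Theorem~\ref{thm:agree}). The rules need only be measurable.

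Section~\ref{sec:main} states these results and outlines the proof. Section~\ref{sec:pca} derives upper and lower bounds for eigenspace averaging and for distributed PCA. The appendices contain the remaining proofs.

\subsection{Related work}

One-round distributed PCA was analyzed by Garber et al.~\cite{GSS17} for $r=1$, by Fan et al.~\cite{FWWZ19} for averages of projectors, and in~\cite{CBD21} for averages of aligned bases. Further rounds improve statistical efficiency~\cite{LZZ25}. Known communication lower bounds, such as those of~\cite{BWZ16}, concern the cost of \emph{finding} a good subspace. In our problem each machine already has one, and only the basis is missing. We know of no earlier communication lower bound for this problem. Alignment steps also appear in distributed graph embedding~\cite{Jeub22} and in federated low-rank fine-tuning~\cite{Qiao26}.

\paragraph{Choosing bases without communication.}
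Conventions for signs and bases of eigenvectors are proposed in~\cite{BAK08,MWW23}. Dym et al.~\cite{DLS24} use algebraic topology to show that canonical forms under rotation cannot in general be continuous. Discontinuity alone does not rule out a randomized rule that works with high probability, as the case $r=1$ shows. The polar factor of a Gaussian projection, which we use in one upper bound, is the rounding map of Bandeira et al.~\cite{BKS16}.

\paragraph{Techniques.}
Our hashing step is a form of correlated sampling~\cite{BR11}, carried out with a Poisson process as in~\cite{LEG18,LA21}. Bounding communication through the probability of agreement without communication is familiar from the extraction of common random bits~\cite{BM11,GR16}. There the obstacle is that the output must have high entropy; here it is geometric. Our curvature inequality uses the transgression of Chern and Simons~\cite{CS74}. It is related in spirit to the fact that Chern classes obstruct frames of finite energy in solid state physics~\cite{MPPT18}, where the base space has dimension two or three. Our smoothing step uses random exponential tilts, in the spirit of~\cite{Eld20}.

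\subsection{Notation}

We write $\Ob_{d,r}$ for the $d\times r$ matrices with orthonormal columns, and $\Ob_r=\Ob_{r,r}$. The spectral and Frobenius norms are $\nS\cdot$ and $\nF\cdot$. A \emph{contraction} is a matrix of spectral norm at most one. If $M=USW^\T$ is a thin SVD, then $\polar(M)=UW^\T$. For $V,V'\in\Ob_{d,r}$ with principal angles $\theta_j$, put
\[
\dist_2(V,V')=\max_j\sin\theta_j,\qquad
\dist_P(V,V')=\min_{Z\in\Ob_r}\nF{VZ-V'}=\Big(\sum_j4\sin^2\tfrac{\theta_j}2\Big)^{1/2}.
\]
Note that $2\sin(\theta_j/2)\le\sqrt2\sin\theta_j$. A \emph{Gaussian matrix} has independent standard normal entries. The letters $c,C$ and the symbol $\lesssim$ refer to positive absolute constants. Logarithms are natural, and all maps are Borel measurable.

\section{Distributed basis alignment}\label{sec:main}

Two machines each hold an $r$-dimensional subspace of $\R^d$. They share a random seed that is independent of the inputs. A \emph{$B$-bit protocol} lets them exchange at most $B$ bits, in any number of rounds, so it has at most $2^B$ transcripts. Local computation is unrestricted. At the end, machine $i$ outputs an orthonormal basis $\tilde V^{(i)}$ of its own subspace.

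Let $\mathsf B(d,r,\varepsilon,\alpha)$ be the least $B$ for which some protocol guarantees
\[
\Pb\big(\nF{\tilde V^{(1)}-\tilde V^{(2)}}\le\alpha\varepsilon\sqrt r\big)\ge2/3
\]
on every pair of inputs with $\dist_P\le\varepsilon\sqrt r$. Sending an exact reference solution would achieve $\alpha=1$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C$ with the following property. If $d\ge Cr$, $\alpha\ge C$ and $\min\{r,1/\varepsilon\}\ge e^{C\alpha^2}$, then
\[
e^{-C\alpha^2}\varepsilon^2r^2-1\ \le\ \mathsf B(d,r,\varepsilon,\alpha)\ \le\ e^{-c\alpha^2}\varepsilon^2r^2+C.
\]
The upper bound is attained with a single message. The lower bound also holds for $1\le\alpha<C$.
\end{theorem}

\subsection{Procrustes fixing with a hashed reference}

A reference $R\in\R^{d\times r}$ does not have to be close to the local basis $V$. It is enough that the $r\times r$ matrix $V^\T R$ be well conditioned. For $s>0$, let $\mu_V$ be the density of
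\begin{equation}\label{eq:ref}
R=sVO+G,\qquad O\text{ uniform on }\Ob_r,\quad G\text{ an independent Gaussian matrix}.
\end{equation}
This density depends only on the range of $V$. A signal $s$ of order $\sqrt r$ makes $V^\T R$ well conditioned, even though $\nS G$ is of order $\sqrt d$. Nearby subspaces have similar densities, so a short hash suffices to agree on a sample.

\begin{algorithm}[h]
\caption{Procrustes fixing with a hashed reference}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input}: local bases $V^{(1)},\dots,V^{(m)}\in\Ob_{d,r}$; parameters $s$ and $B$. Write $\mu_i=\mu_{V^{(i)}}$.
\State \textbf{Seed}: a Poisson process $\{(R_j,u_j)\}$ of unit intensity on $\R^{d\times r}\times(0,\infty)$, whose points carry independent uniform labels in $\{0,1\}^B$.
\State Machine $1$ finds the point minimizing $u_j/\mu_1(R_j)$ and broadcasts its label.
\For{$i=1,\dots,m$}
\State Machine $i$ finds the point $(R,u)$ with that label that minimizes $u/\mu_i(R)$.
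\State It outputs $\tilde V^{(i)}=V^{(i)}\polar(V^{(i)\T}R)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Suppose $\dist_P(V^{(i)},V^{(1)})\le\Delta$ for all $i$. Let $\check V^{(i)}$ be the result of aligning $V^{(i)}$ with $V^{(1)}$ by an exact Procrustes rotation. For $p\in(0,1)$, set
\[
\ell=\log\frac{2m}p,\qquad s=4\sqrt r+2\sqrt{2\ell},\qquad
B=\Big\lceil\frac{s^2\Delta^2+\ell}{\log2}\Big\rceil\lesssim(r+\ell)\Delta^2+\ell.
\]
With probability at least $1-p$, the outputs of Algorithm~\ref{alg:main} satisfy
\[
\|\tilde V^{(i)}-\tilde V^{(1)}\|\le7\,\|\check V^{(i)}-V^{(1)}\|\qquad\text{for all }i,
\]
in both the spectral and the Frobenius norm.
\end{theorem}
\begin{proof}See Section~\ref{pf:alg}.\end{proof}

To communicate less, we multiply by a shared Gaussian matrix with $r+k$ columns. This reduces the problem to aligning the $k$-dimensional kernels of the two products.

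\begin{proposition}\label{prop:trade}
Let $d\ge2r$ and $2\le k\le r/C$. For two subspaces with $\dist_P\le\Delta$, one message of $O(k\Delta^2+1)$ bits suffices to obtain $\nF{\tilde V^{(1)}-\tilde V^{(2)}}\lesssim\Delta\sqrt{\log(r/k)}$ with probability at least $2/3$.
\end{proposition}
\begin{proof}See Section~\ref{pf:trade}.\end{proof}

\begin{remark}[What is counted]
We count the bits needed for the machines to hold aligned bases. A coordinator that collects every local solution can align them itself at no further cost. If only a subspace is wanted, it can also average projectors as in~\cite{FWWZ19}. Our lower bounds do not restrict either procedure, unless the machines must end up with matching bases.
\end{remark}

\subsection{Proof outline}

Let $\gamma$ be the law of a $d\times r$ Gaussian matrix. For independent $X,Z\sim\gamma$, let $\gamma_t$ be the law of the pair $(X,\,e^{-t}X+\sqrt{1-e^{-2t}}Z)$. This law is symmetric in the two matrices. The associated Ornstein--Uhlenbeck semigroup is
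\[
T_tF(x)=\E F\big(e^{-t}x+\sqrt{1-e^{-2t}}Z\big),
\]
and we write $T_t(x,\cdot)$ for its transition law. From now on $d\ge C_0r$, with $C_0$ as in Lemma~\ref{lem:angles}. The ranges of a pair drawn from $\gamma_\tau$ then typically have all principal angles of order $\sqrt\tau$.

A function $F$ on $\R^{d\times r}$ is \emph{invariant} if $F(XO)=F(X)$ for all $O\in\Ob_r$. A \emph{basis rule} is an invariant map $f:\R^{d\times r}\to\Ob_{d,r}$ with $\range f(X)=\range X$ whenever $X$ has rank $r$.

\begin{theorem}\label{thm:agree}
Let $\alpha\ge1$ and $\min\{r,1/\tau\}\ge e^{C\alpha^2}$. For any basis rules $f,f'$ and $(X,Y)\sim\gamma_\tau$,
\begin{equation}\label{eq:agree}
\Pb\big(\nF{f(X)-f'(Y)}^2\le\alpha^2\tau r\big)\le\exp\big(-e^{-C\alpha^2}\tau r^2\big).
\end{equation}
\end{theorem}

The proof has two parts. We first show that agreement forces $f$ to be close to a smooth function on a set that is not too small. We then show that curvature makes every such set very small.

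The first lemma finds a scale $t$ at which $f$ is unusually close to a local average of itself. The gain is the factor $1/J$, and it is the source of the dependence on $\alpha$.

\begin{lemma}\label{lem:scale}
Suppose the probability in~\eqref{eq:agree} equals $e^{-b}>0$. Let $J\ge1$ be an integer with $\tau\le2^{-J}$. There are $t\in(2^{-J},1]$ and a random pair $(W,X)$ such that
\[
\KL\big(\mathrm{law}(W,X)\,\|\,\gamma_t\big)\le\frac b\tau,\qquad
\E\nF{f(W)-\E[f(X)\mid W]}^2\le\frac{2\alpha^2}J\,tr.
\]
\end{lemma}
\begin{proof}See Section~\ref{pf:scale}.\end{proof}

The conditional mean in Lemma~\ref{lem:scale} can be a rough function of $W$. The next lemma replaces it by a true Gaussian average.

\begin{lemma}\label{lem:smooth}
Let $t,\eta\in(0,1]$ and $K\ge1$. Suppose that $\KL(\mathrm{law}(W,X)\|\gamma_t)\le K$ and $\E\nF{f(W)-\E[f(X)\mid W]}^2\le2\eta tr$. Then there is an invariant map $h$, with values in the $d\times r$ contractions, such that
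\[
\gamma\big\{\nF{T_{t/2}h-f}^2\le64\eta tr\big\}\ge\exp\Big(-\frac{14K}{\eta t}\Big).
\]
\end{lemma}
\begin{proof}See Section~\ref{pf:smooth}.\end{proof}

For the second part we need to measure the smoothness of a matrix-valued map $g$, and how far its values are from having orthonormal columns. With $\partial_\xi$ running over an orthonormal basis of directions, put
\[
\rc g=\max\Big\{\Big\|\sum_\xi\partial_\xi g^\T\partial_\xi g\Big\|_2,\ \Big\|\sum_\xi\partial_\xi g\,\partial_\xi g^\T\Big\|_2\Big\}^{1/2},
\qquad\dft(g)=\nF{I-g^\T g}^2.
\]

\begin{proposition}[Curvature inequality]\label{prop:curv}
Let $r\ge2$ and $\lambda\ge1$. Let $g:\R^{d\times r}\to\R^{r\times r}$ be smooth, with $\nS g\le1$, $\rc g\le\lambda$, and $g(XO)=O^\T g(X)$ for all $O\in\Ob_r$. Let $w\ge0$ be smooth, invariant and bounded, with bounded gradient. Then
\[
r^2\,\E_\gamma w\ \lesssim\ \lambda^4\,\E_\gamma\big[w\dft(g)^2\big]+r\lambda^3\,\E_\gamma\nF{\nabla w}.
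\]
\end{proposition}
\begin{proof}See Section~\ref{pf:curv}.\end{proof}

In particular, if $g$ is orthogonal on the support of $w$ and $\lambda$ is a constant, then $\nF{\nabla\log w}\gtrsim r$ on average under $w$. A smoothed indicator of a set of measure $\mu$ has logarithmic gradient of order at most $\sqrt{\log(1/\mu)}$. Comparing the two gives the exponent $r^2$.

\begin{proposition}\label{prop:ld}
There is an absolute $c_0\in(0,1/2]$ such that the following holds for $r\ge2$ and $t\in(0,1]$. For every basis rule $f$ and every invariant map $h$ with values in the $d\times r$ contractions,
\[
\gamma\big\{\nF{T_th-f}^2\le c_0tr\big\}\le4\exp(-ct^5r^2).
\]
\end{proposition}
\begin{proof}See Section~\ref{pf:ld}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agree}]
We may assume the probability is $e^{-b}>0$. Take $\eta=c_0/128$, $J=\lceil\alpha^2/\eta\rceil$ and $K=1+b/\tau$. For $C$ large, the hypothesis gives $\tau\le2^{-J}$. Apply Lemma~\ref{lem:scale}, then Lemma~\ref{lem:smooth}, then Proposition~\ref{prop:ld} at time $t/2$. This yields
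\[
\exp\Big(-\frac{14K}{\eta t}\Big)\le4\exp\big(-c(t/2)^5r^2\big).
\]
Since $K\ge1$, we get $K\gtrsim t^6r^2\ge2^{-6J}r^2$. Hence $b\ge\tau(e^{-C'\alpha^2}r^2-1)$ for an absolute $C'$. As $r\ge e^{C\alpha^2}$, this is at least $e^{-C\alpha^2}\tau r^2$ when $C$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, apply Proposition~\ref{prop:trade} with $\Delta=\varepsilon\sqrt r$ and $k=\lceil re^{-2c\alpha^2}\rceil$. If $c$ is small, the error is at most $\alpha\Delta$. If $C$ is then large, $k$ is admissible and the cost is at most $e^{-c\alpha^2}\varepsilon^2r^2+C$.

For the lower bound, give the machines the ranges of $(X,Y)\sim\gamma_\tau$, where $\tau=\varepsilon^2/64$. By Lemma~\ref{lem:angles}, the inputs satisfy $\dist_P\le\varepsilon\sqrt r$ with probability at least $0.98$. The outputs are therefore within $8\alpha\sqrt{\tau r}$ with probability at least $1/2$. By Lemma~\ref{lem:guess}, two basis rules achieve this with probability at least $2^{-B-1}$. Theorem~\ref{thm:agree}, applied with $8\alpha$, finishes the proof.
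\end{proof}

\subsection{Consequences for distributed PCA}\label{sec:pca}

We first work in the deterministic model of~\cite{CBD21}.

\begin{assumption}\label{asm}
The symmetric matrix $\Sigma$ has eigengap $\delta=\lambda_r(\Sigma)-\lambda_{r+1}(\Sigma)>0$ and leading eigenspace $V_\star\in\Ob_{d,r}$. Machine $i$ holds a symmetric matrix $\hat\Sigma^i$ with $\nS{\hat\Sigma^i-\Sigma}\le\varepsilon\delta$, where $\varepsilon\le1/8$ is known.
\end{assumption}

In an \emph{align-and-average scheme}, the machines run a protocol, and machine $i$ outputs an orthonormal basis $\tilde V^{(i)}$ of the leading eigenspace of $\hat\Sigma^i$. The estimate $\tilde V$ is the $Q$ factor of $\frac1m\sum_i\tilde V^{(i)}$. The \emph{alignment cost} is the number of bits exchanged before the average is taken.

Part (a) below recovers the error bound of~\cite[Theorem 1]{CBD21} without sending a reference solution. Part (b) shows that the cost is of the right order.

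\begin{theorem}\label{thm:avg}
\textup{(a)} Under Assumption~\ref{asm}, Algorithm~\ref{alg:main} with $\Delta=6\varepsilon\sqrt r$ has alignment cost $O(\varepsilon^2r(r+\ell)+\ell)$, where $\ell=\log(2m/p)$. With probability at least $1-p$, it gives $\max_i\nS{\tilde V^{(i)}-\tilde V^{(1)}}\le42\varepsilon$ and
\[
\dist_2(\tilde V,V_\star)\lesssim\varepsilon^2+\frac1\delta\Big\|\frac1m\sum_{i=1}^m\hat\Sigma^i-\Sigma\Big\|_2.
\]
\textup{(b)} Let $m=2$, $A\ge1$, $d\ge C_0r$ and $\min\{r,1/\varepsilon\}\ge e^{CA^2}$. Suppose an align-and-average scheme achieves $\dist_2(\tilde V,V_\star)\le A\varepsilon^2$ with probability at least $2/3$ on every instance of Assumption~\ref{asm} with $\Sigma=(\hat\Sigma^1+\hat\Sigma^2)/2$. Then its alignment cost is at least $e^{-CA^2}\varepsilon^2r^2-1$.
\end{theorem}
\begin{proof}See Section~\ref{pf:avg}.\end{proof}

Now let each machine draw $n$ independent samples from $N(0,\Sigma)$. Write $r_\star=\tr\Sigma/\nS\Sigma$ and $\kappa=\nS\Sigma/\delta$. In the lower bound below, the machines may use all their data in any way, and need not output their empirical eigenspaces.

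\begin{theorem}\label{thm:pca}
\textup{(a)} Suppose $\varepsilon_n=\kappa\sqrt{(r_\star+\ell)/n}$ is known and at most $c$. With alignment cost $O(\varepsilon_n^2r(r+\ell)+\ell)$, Algorithm~\ref{alg:main} gives, with probability at least $1-2p$,
\[
\dist_2(\tilde V^{(1)},V_\star)+\max_i\nS{\tilde V^{(i)}-\tilde V^{(1)}}\lesssim\varepsilon_n,\qquad
\dist_2(\tilde V,V_\star)\lesssim\frac{\varepsilon_n}{\sqrt m}+\varepsilon_n^2.
\]
\textup{(b)} Let $m=2$, $A\ge1$, $d\ge C_0r$ and $\min\{r,n/d\}\ge e^{CA^2}$. Consider all $\Sigma$ with $r$ eigenvalues in $[9/8,5]$ and the others equal to $1$. Suppose that, for every such $\Sigma$, a $B$-bit protocol ends with matrices $\tilde V^{(1)},\tilde V^{(2)}\in\Ob_{d,r}$ that satisfy
\[
\dist_2(\tilde V^{(1)},V_\star)+\nS{\tilde V^{(2)}-\tilde V^{(1)}}\le A\sqrt{d/n}
\]
with probability at least $2/3$. Then $B\ge e^{-CA^2}r^2d/n-1$.
\end{theorem}
\begin{proof}See Section~\ref{pf:pca}.\end{proof}

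On the class in (b), $\kappa$ is bounded and $r_\star$ is of order $d$. For a large constant $A$, the two parts therefore match. Table~\ref{tab} summarizes the costs.

\begin{table}[h]
\centering
\caption{Cost of alignment for two machines, up to an additive constant.}\label{tab}
\begin{tabular}{llr}\toprule
\textbf{Goal}&\textbf{Cost}&\textbf{Reference}\\\midrule
Exact Procrustes rotation&$dr$ real numbers suffice&\cite{CBD21}\\
Frobenius error $\alpha\varepsilon\sqrt r$&$e^{-\Theta(\alpha^2)}\varepsilon^2r^2$ bits&Theorem~\ref{thm:main}\\
Averaging error $O(\varepsilon^2)$&$\Theta(\varepsilon^2r^2)$ bits&Theorem~\ref{thm:avg}\\
PCA coordinates within $O(\sqrt{d/n})$&$\Theta(r^2d/n)$ bits&Theorem~\ref{thm:pca}\\\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

Removing a sign ambiguity is nearly free, while removing an orthogonal ambiguity costs order $\varepsilon^2r^2$ bits. A full reference solution is more than is needed. However, once $\varepsilon r$ is large and $\varepsilon$ is small, no convention fixed in advance can take its place.

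Three questions remain open. First, our upper bounds are information-theoretic: the search in Algorithm~\ref{alg:main} is not efficient, and we do not know a polynomial-time protocol of the same cost. Second, we have not determined the constant in the exponent of Theorem~\ref{thm:main}. Third, in the spectral norm our bounds match only for constant approximation factors. We expect that the dependence on $A$ in Theorems~\ref{thm:avg} and~\ref{thm:pca} can be made polynomial.

\appendix
\section{Auxiliary results}

We use the following known facts. In (F2) and (F3), $Z$ and $Z'$ are standard Gaussian vectors.

\begin{itemize}
\item[(F1)] For a $p\times q$ Gaussian matrix with $p\ge q$, each of the events $\sigma_{\max}>\sqrt p+\sqrt q+u$ and $\sigma_{\min}<\sqrt p-\sqrt q-u$ has probability at most $e^{-u^2/2}$~\cite{DS01}.
\item[(F2)] We have $\mathrm{Var}\,F(Z)\le\E|\nabla F(Z)|^2$. If $\Pb(Z\in A)\ge1/2$, then $Z$ is farther than $u$ from $A$ with probability at most $e^{-u^2/2}$. For probability measures $\nu,\mu$, we have $\log\E_\mu e^F\ge\E_\nu F-\KL(\nu\|\mu)$. See~\cite{BLM13}. The last inequality, applied to linear functions, shows that $|\E[ZF(Z)]|\le a\sqrt{2\log(1/a)}$ when $0\le F\le1$ and $\E F(Z)=a$.
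\item[(F3)] If $Z,Z'$ are $\rho$-correlated with $0\le\rho\le1/\sqrt2$, and $F$ is bounded, then
\[
\E\log\E[e^{F(Z')}\mid Z]\ge2\log\E e^{F(Z')/2}.
\]
This is reverse hypercontractivity~\cite{Bor82} with exponents $0$ and $1/2$.
\item[(F4)] For invertible square $M,M'$ and every unitarily invariant norm~\cite{Li95},
\[
\|\polar(M)-\polar(M')\|\le\frac{2\|M-M'\|}{\sigma_{\min}(M)+\sigma_{\min}(M')}.
\]
\end{itemize}

Let $\mathcal W$ be the set of $d\times r$ matrices whose singular values all lie in $[\sqrt d/2,2\sqrt d]$.

\begin{lemma}\label{lem:angles}
There is an absolute $C_0\ge2$ such that, for $d\ge C_0r$, we have $\gamma(\mathcal W)\ge0.99$ and the following holds. If $\tau\le1/2$ and $(X,Y)\sim\gamma_\tau$, then with probability at least $0.98$ the sines of all principal angles between $\range X$ and $\range Y$ lie in $[\sqrt\tau/4,\,4\sqrt{2\tau}]$.
\end{lemma}
\begin{proof}
Write $Y=e^{-\tau}X+aZ$, where $a^2=1-e^{-2\tau}\in[\tau,2\tau]$. Let $P$ be the projector onto $\range X$. The sines are the singular values of $a(I-P)Z(Y^\T Y)^{-1/2}$. By (F1), for large $C_0$, each of $Y$ and $(I-P)Z$ lies in $\mathcal W$ with probability at least $0.99$.
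\end{proof}

\begin{lemma}\label{lem:guess}
Let $(X,Y)\sim\gamma_\tau$. Suppose a $B$-bit protocol has inputs $XX^\T$ and $YY^\T$, and outputs bases of their ranges that are within Frobenius distance $D$ with probability at least $p$. Then there are basis rules with $\Pb(\nF{f(X)-f'(Y)}\le D)\ge p2^{-B}$.
\end{lemma}
\begin{proof}
Fix all shared and private randomness so that the success probability remains at least $p$. Some transcript occurs together with success with probability at least $p2^{-B}$. Let $f,f'$ be the output maps for this transcript. On inputs inconsistent with it, use any fixed basis rule.
\end{proof}

The quantity $\rc g$ is the larger of the spectral norms of the block row and the block column formed by the $\partial_\xi g$. It therefore satisfies the triangle inequality and the product rule
\[
\rc{(gh)}\le\nS g\rc h+\rc g\nS h.
\]
Also $\sum_\xi\nF{\partial_\xi g\,M}^2\le\rc g^2\nF M^2$, and the same holds with $M$ on the left. In particular, $\sum_\xi\nF{\partial_\xi g}^2\le r\rc g^2$ if $g$ has $r$ columns.

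Fix a smooth, odd, compactly supported $\chi:\R\to[-1,1]$ that equals $1$ on $[1/2,2]$. For $X\in\R^{d\times r}$ with thin SVD $USW^\T$, put $\bar X=U\chi(S/\sqrt d)W^\T$. This is a contraction whose range lies in $\range X$. It satisfies $\overline{XO}=\bar XO$ for $O\in\Ob_r$, and it has orthonormal columns when $X\in\mathcal W$.

\begin{lemma}\label{lem:grad}
\textup{(a)} If $h$ takes values in the contractions, then $T_th$ is smooth and $\rc{T_th}^2\le1/(2t)$.

\textup{(b)} The map $X\mapsto\bar X$ is smooth, with $\rc{\bar X}\lesssim1$ and $\nF{\bar X-\bar Y}\lesssim\nF{X-Y}/\sqrt d$.
\end{lemma}
\begin{proof}
(a) Differentiating the Gaussian kernel gives
\begin{equation}\label{eq:kernel}
\partial_\xi T_th(x)=(e^{2t}-1)^{-1/2}\,\E\big[Z_\xi\,h(e^{-t}x+\sqrt{1-e^{-2t}}Z)\big].
\end{equation}
For a unit vector $v$, Bessel's inequality gives $\sum_\xi|\E[Z_\xi hv]|^2\le\E|hv|^2\le1$. The same holds for $h^\T$.

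(b) Let $\mathbf X=d^{-1/2}\left(\begin{smallmatrix}0&X\\X^\T&0\end{smallmatrix}\right)$. Then $\bar X$ is the upper right block of $\chi(\mathbf X)=\int\hat\chi(y)e^{\mathrm iy\mathbf X}\,dy$, where $\hat\chi$ is a Schwartz function. We have $\sum_\xi(\partial_\xi\mathbf X)^2=\mathrm{diag}(\frac rdI_d,I_r)\preceq I$. Both bounds follow by integrating the identity
\[
\partial e^{\mathrm iy\mathbf X}=\mathrm iy\int_0^1e^{\mathrm iuy\mathbf X}(\partial\mathbf X)e^{\mathrm i(1-u)y\mathbf X}\,du.\qedhere
\]
\end{proof}

\section{Omitted proofs}

\subsection{Proof of Theorem~\ref{thm:alg}}\label{pf:alg}

The outputs do not depend on the input bases, so assume $V^{(i)}=\check V^{(i)}$.

\emph{The machines choose the same point.} The map $(R,u)\mapsto(R,u/\mu_1(R))$ takes the seed to a Poisson process of intensity $\mu_1(R)\,dR\,du$. Hence the point $(R_*,u_*)$ chosen by machine $1$ has $R_*\sim\mu_1$, and $u_*/\mu_1(R_*)$ is an independent exponential variable of mean one. Given this point, the other points form a Poisson process of intensity at most one.

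Machine $i$ chooses differently only if another point with the same label lies in the region $\{u/\mu_i(R)\le u_*/\mu_i(R_*)\}$. This region has volume $u_*/\mu_i(R_*)$. The probability of a different choice is thus at most
\[
2^{-B}\,\E\frac{u_*}{\mu_i(R_*)}=2^{-B}\int\frac{\mu_1^2}{\mu_i}
\le2^{-B}\,\E_O\exp\big(s^2\nF{V^{(1)}O-V^{(i)}O}^2\big)\le e^{-\ell}.
\]
The first inequality uses the joint convexity of $(x,y)\mapsto x^2/y$, and the identity $\int\phi_a^2/\phi_b=e^{|a-b|^2}$ for the densities $\phi_a$ of $N(a,I)$.

\emph{The reference is good.} Represent $R_*$ as in~\eqref{eq:ref}. For $i\ge2$, let $\Pi_i$ project onto an $r$-dimensional space containing the range of $V^{(i)}-V^{(1)}$. By (F1), with probability at least $1-me^{-\ell}$, the matrices $V^{(1)\T}G$ and $\Pi_iG$ all have spectral norm at most $s/2$. Then $\sigma_{\min}(V^{(1)\T}R_*)\ge s/2$ and $\nS{\Pi_iR_*}\le3s/2$. So, in either norm,
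\[
\|V^{(i)\T}R_*-V^{(1)\T}R_*\|\le\tfrac{3s}2\|V^{(i)}-V^{(1)}\|.
\]
Both products are almost surely invertible. By (F4), their polar factors differ by at most $6\|V^{(i)}-V^{(1)}\|$, which gives the claim. The total failure probability is at most $2me^{-\ell}=p$.\qed

\subsection{Proof of Proposition~\ref{prop:trade}}\label{pf:trade}

Let $\Omega$ be a shared $d\times(r+k)$ Gaussian matrix. A machine with basis $V$ forms
\[
M=V^\T\Omega,\qquad F=V\polar(M),\qquad\mathcal K=\ker M\subset\R^{r+k}.
\]
Both $F$ and $\mathcal K$ depend only on $\range V$, and $F$ maps $\mathcal K^\perp$ isometrically onto $\range V$. Primes denote the other machine's objects.

\emph{Stability of $F$ and $\mathcal K$.} Let $\Theta$ be the diagonal matrix of principal angles, so $\nF\Theta\le2\Delta$. Using principal vectors, join the subspaces by $V_u=V\cos(u\Theta)+V_\perp\sin(u\Theta)$ for $u\in[0,1]$, where $[V,V_\perp]\in\Ob_{d,2r}$. For each $u$, the matrix $M_u=V_u^\T\Omega$ is Gaussian. Its derivative $\dot M_u$ is independent of $M_u$, and is distributed as $\Theta$ times a Gaussian matrix.

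Let $\sigma_1\le\dots\le\sigma_r$ be the singular values of $M_u$. Delete $l$ rows, and use interlacing and the mean of the inverse Wishart law. This gives
\begin{equation}\label{eq:wishart}
\E\sum_{j>l}\sigma_j^{-2}\le\frac{r-l}{k+l-1}\qquad(0\le l<r).
\end{equation}
In particular $\int_0^1\sigma_1^{-2}\,du<\infty$ almost surely. Since $\sigma_1$ is Lipschitz in $u$, the matrix $M_u$ has full rank along the whole path.

Let $(e_{ij})$ be the matrix of $\dot M_u$ in the singular bases of $M_u$. The left singular vectors can be taken uniform and independent of $\sigma$, so $\E[e_{ij}^2\mid\sigma]=\nF\Theta^2/r$. In the same bases, the derivative of $\polar(M_u)$ has entries
\[
\frac{e_{ij}-e_{ji}}{\sigma_i+\sigma_j}\quad(j\le r),\qquad\frac{e_{ij}}{\sigma_i}\quad(j>r).
\]
The derivative of the projector onto $\ker M_u$ has squared Frobenius norm $2\sum_{i\le r<j}e_{ij}^2/\sigma_i^2$. By~\eqref{eq:wishart},
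\[
\E\sum_{i,j\le r}\frac1{(\sigma_i+\sigma_j)^2}\le2\sum_{l=0}^{r-1}\frac r{k+l-1}\lesssim r\log\frac rk,
\qquad k\,\E\sum_i\sigma_i^{-2}\le2r.
\]
Integrate over $u$ and apply Markov's inequality. With probability at least $0.98$,
\begin{equation}\label{eq:FK}
\nF{F-F'}\le C'\Delta\sqrt{\log(r/k)},\qquad\dist_P(\mathcal K,\mathcal K')\le C'\Delta.
\end{equation}

\emph{Aligning the kernels.} Run Algorithm~\ref{alg:main} on $\mathcal K,\mathcal K'$ with fresh randomness, distance bound $C'\Delta$ and $p=0.01$. It uses $O(k\Delta^2+1)$ bits. On~\eqref{eq:FK}, it returns bases $N,N'$ with $\nF{N-N'}\le7C'\Delta$, except with probability $0.01$.

\emph{Completing the bases.} Let $N_0$ consist of the last $k$ columns of $I_{r+k}$. Each kernel is a uniformly distributed subspace. Representing it as the range of a Gaussian matrix and using (F1) with $k\le r/C$, we get $\nS{N^\T N_0}\le1/2$ and $\nS{N'^\T N_0}\le1/2$ with probability at least $0.98$. On this event define the block reflector (see~\cite{SB95})
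\[
H(N)=I-YS^{-1}Y^\T,\qquad Y=N+N_0,\quad S=I+N^\T N_0.
\]
Since $Y^\T Y=S+S^\T$ and $Y^\T N_0=S$, the matrix $H(N)$ is orthogonal and $H(N)N_0=-N$. Its first $r$ columns $L(N)$ thus form an orthonormal basis of $\mathcal K^\perp$. As $\nS Y\le2$ and $\nS{S^{-1}}\le2$ for both machines, $\nF{L(N)-L(N')}\lesssim\nF{N-N'}$.

The machines output $FL(N)$ and $F'L(N')$, or arbitrary bases if these are undefined. The error is at most $\nF{F-F'}+\nF{L(N)-L(N')}\lesssim\Delta\sqrt{\log(r/k)}$ with probability at least $0.95$.\qed

\subsection{Proof of Lemma~\ref{lem:scale}}\label{pf:scale}

Let $\pi$ be $\gamma_\tau$ conditioned on the event in~\eqref{eq:agree}, so that $\KL(\pi\|\gamma_\tau)=b$. Let $\nu$ be its first marginal. Start from $X_0\sim\nu$ and generate $Y_0,X_1,Y_1,\dots$ by alternating the two conditional laws of $\pi$. The transition operator $M$ of the chain $(X_j)$ is a conditional expectation followed by its adjoint. It is therefore self-adjoint on $L^2(\nu)$, with spectrum in $[0,1]$. Acting on $f$ entrywise, it satisfies
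\[
\ip{f,(I-M)f}=\E_\pi\nF{f(X)-\E_\pi[f(X)\mid Y]}^2\le\E_\pi\nF{f(X)-f'(Y)}^2\le\alpha^2\tau r.
\]
For $x\in[0,1]$, and with $q$ running over $1,2,4,\dots$,
\[
\sum_q\frac{(1-(1-x)^q)^2}q\le\sum_q\min\{qx^2,1/q\}\le4x.
\]
The spectral theorem gives $\sum_q\|f-M^qf\|_{L^2(\nu)}^2/q\le4\alpha^2\tau r$. Since $\tau\le2^{-J}$, exactly $J$ of these $q$ have $t:=2q\tau\in(2^{-J},1]$. One of them satisfies
\[
\|f-M^qf\|^2_{L^2(\nu)}\le4q\alpha^2\tau r/J=2\alpha^2tr/J.
\]

Take $(W,X)=(X_0,X_q)$. Compare the path $(X_0,Y_0,\dots,X_q)$ with $2q$ steps of the stationary chain with kernel $T_\tau$. In the chain rule for relative entropy, the initial pair contributes $b$, and each later step contributes at most $b$. Passing to the endpoints gives $\KL(\mathrm{law}(W,X)\|\gamma_t)\le2qb\le b/\tau$.\qed

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{pf:smooth}

Let $\nu$ be the law of $W$, let $\nu_x$ be the law of $X$ given $W=x$, and put $v_x=\E_{\nu_x}f$. By the chain rule and Markov's inequality, the set
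\[
A=\big\{x:\ \KL(\nu_x\|T_t(x,\cdot))\le4K,\ \ \nF{f(x)-v_x}^2\le8\eta tr\big\}
\]
has $\nu(A)\ge1/2$. Since $K\ge\KL(\nu\|\gamma)\ge\nu(A)\log(1/\gamma(A))-\log2$, we get $\gamma(A)\ge e^{-4K}$.

For $\Gamma\in\R^{d\times r}$, define
\[
h_\Gamma=\frac{T_{t/2}\big(f\,e^{\ip{\Gamma,f}}\big)}{T_{t/2}\,e^{\ip{\Gamma,f}}}.
\]
This map is invariant. Its values are averages of values of $f$, so they are contractions. We choose $\Gamma$ at random, with independent $N(0,K/r)$ entries.

Fix $x\in A$, and set
\[
U(\Gamma)=T_{t/2}\big[\log T_{t/2}e^{\ip{\Gamma,f}}\big](x)-\ip{\Gamma,v_x}+8K.
\]
The function $U$ is smooth and convex, with $U(0)=8K$ and $\nabla U(\Gamma)=T_{t/2}h_\Gamma(x)-v_x$. Its Hessian is an average of covariance matrices of $f$. Since $\nF f^2=r$, we have $\tr\nabla^2U\le r$, and Jensen's inequality gives $\E U(\Gamma)\le K/2+8K\le9K$.

Moreover $U\ge0$. Indeed, start the Ornstein--Uhlenbeck process at $x$. After standardization, its positions at times $t/2$ and $t$ are $\rho$-correlated with $\rho^2=e^{-t}/(1+e^{-t})\le1/2$. By (F3) and then (F2),
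\[
T_{t/2}\big[\log T_{t/2}e^{\ip{\Gamma,f}}\big](x)\ge2\log T_te^{\ip{\Gamma,f}/2}(x)\ge\ip{\Gamma,v_x}-8K.
\]

Convexity now gives $\ip{\Gamma,\nabla U}\ge U(\Gamma)-U(0)\ge-8K$. Let $\beta=1/(\eta t)$. Gaussian integration by parts, applied to the vector field $e^{-\beta U}\nabla U$, yields
\[
\beta\,\E\big[e^{-\beta U}\nF{\nabla U}^2\big]
=\E\Big[e^{-\beta U}\Big(\tr\nabla^2U-\frac rK\ip{\Gamma,\nabla U}\Big)\Big]\le9r\,\E e^{-\beta U}.
\]
So the event $\nF{\nabla U}^2\le18r/\beta$ carries at least half of the weight $e^{-\beta U}$. As this weight is at most one,
\[
\Pb_\Gamma\big(\nF{\nabla U}^2\le18\eta tr\big)\ge\tfrac12\E e^{-\beta U}\ge\tfrac12e^{-9\beta K}.
\]
On this event, $\nF{T_{t/2}h_\Gamma(x)-f(x)}^2\le(\sqrt{18}+\sqrt8)^2\eta tr\le64\eta tr$. Integrate over $x\in A$. By Fubini's theorem, for some $\Gamma$ this inequality holds on a set of $\gamma$-measure at least $\frac12e^{-4K-9\beta K}\ge e^{-14\beta K}$.\qed

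\subsection{Proof of Proposition~\ref{prop:curv}}\label{pf:curv}

We prove an inequality on the Grassmannian, and then let its ambient dimension tend to infinity.

Let $\mathcal G$ be the manifold of rank-$r$ orthogonal projectors on $\R^N$, where $N\ge2r$. Integrals are taken against the uniform probability measure. At $P\in\mathcal G$, choose orthonormal bases $(v_a)_{a\le r}$ of $\range P$ and $(z_i)_{i\le N-r}$ of $\ker P$. We use the orthonormal tangent directions $\partial_{ia}$ defined by $\partial_{ia}P=z_iv_a^\T+v_az_i^\T$. Then $\rc P\le\sqrt N$.

Let $H:\mathcal G\to\R^{N\times r}$ be smooth, with $PH=H$, $\nS H\le1$ and $\rc H\le\Lambda$, where $\Lambda\ge\sqrt N$. We claim that, for all smooth $w\ge0$ on $\mathcal G$,
\begin{equation}\label{eq:grass}
r^2N^2\int w\ \lesssim\ \Lambda^4\int w\dft(H)^2+r\Lambda^3\int|\nabla w|.
\end{equation}

\emph{Step 1: a pairing that vanishes on exact forms.} For a $4$-form $\omega$ on $\mathcal G$, define the function
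\[
\mathcal L\omega=\sum_{i,j,a,b}\omega(\partial_{ia},\partial_{ib},\partial_{jb},\partial_{ja}).
\]
Each index occurs twice, so $\mathcal L$ does not depend on the bases and commutes with the action of $\Ob_N$. For every $3$-form $\psi$,
\begin{equation}\label{eq:stokes}
\int\mathcal L(d\psi)=0.
\end{equation}
To see this, average $\psi$ over $\Ob_N$, which does not change the integral. The averaged form is invariant. The reflection $2P-I$ fixes $P$ and negates every tangent vector there, so an invariant $3$-form is zero.

\emph{Step 2: the Pontryagin form.} For a smooth map $Q$ from a manifold to orthogonal projectors, let $\omega(Q)=\tr(Q\,dQ\wedge dQ\wedge dQ\wedge dQ)$. This form is closed: $2Q-I$ squares to $I$ and anticommutes with $dQ$, so $\tr(dQ^{\wedge5})=0$.

Put $A_\xi=(I-Q)(\partial_\xi Q)Q$, so that $\partial_\xi Q=A_\xi+A_\xi^\T$. Put $F_{\xi\zeta}=A_\xi^\T A_\zeta-A_\zeta^\T A_\xi$. On four directions labelled $1,\dots,4$, the value of $\omega(Q)$ is
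\begin{equation}\label{eq:omega}
\sum_{\pi\in S_4}\mathrm{sgn}(\pi)\tr\big(A_{\pi1}^\T A_{\pi2}A_{\pi3}^\T A_{\pi4}\big)
=2\tr\big(F_{12}F_{34}-F_{13}F_{24}+F_{14}F_{23}\big).
\end{equation}
For $Q=P$, we have $F_{ia,jb}=\mathbf 1_{i=j}(v_av_b^\T-v_bv_a^\T)$. The summand in $\mathcal L\omega(P)$ is therefore $4$ if $i\ne j$ and $a\ne b$, and is zero otherwise. Hence
\begin{equation}\label{eq:pont}
\mathcal L\omega(P)=4r(r-1)(N-r)(N-r-1)\ge r^2N^2/4.
\end{equation}

\emph{Step 3: deforming $P$ to a nearly constant projector.} Let $D=P-HH^\T$. Then $\nS D\le1$ and $\nF D^2=\dft(H)$. For $u\in[0,1]$, set
\[
S_u=\begin{pmatrix}(1-u)P+uD^2\\uH^\T\end{pmatrix}\in\R^{(N+r)\times N}.
\]
This matrix vanishes on $\ker P$. On $\range P$, the eigenvalues of $S_u^\T S_u$ have the form $(1-u+u(1-x)^2)^2+u^2x$ with $x\in[0,1]$. They are at least $1/16$ if $x\le1/2$, and at least $1/3$ otherwise. So $S_u$ has rank $r$, and its pseudoinverse satisfies $\nS{S_u^+}\le4$.

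The projector $Q_u$ onto $\range S_u$ is smooth on $\mathcal G\times[0,1]$, and $A_\xi=(I-Q_u)(\partial_\xi S_u)S_u^+$. The product rule gives $\rc{S_u}\lesssim\Lambda$, where the derivatives are along $\mathcal G$. Since $\nF{S_u^+}^2\le16r$, it follows that
\begin{equation}\label{eq:Qbounds}
\rc{Q_u}\lesssim\Lambda,\qquad\sum_{i,a}\nF{\partial_{ia}Q_u}^2\lesssim r\Lambda^2,\qquad\nS{\partial_uQ_u}\lesssim1.
\end{equation}
We have $\omega(Q_0)=\omega(P)$. As $\omega(Q)$ is closed on $\mathcal G\times[0,1]$, the homotopy formula gives
\[
\omega(Q_1)-\omega(P)=d\psi,\qquad\psi=\int_0^1\omega(Q)(\partial_u,\cdot,\cdot,\cdot)\,du.
\]
Applying~\eqref{eq:stokes} to $w\psi$, we obtain
\begin{equation}\label{eq:identity}
\int w\,\mathcal L\omega(P)=\int w\,\mathcal L\omega(Q_1)+\int\mathcal L(dw\wedge\psi).
\end{equation}

\emph{Step 4: the first term.} Take $u=1$, and let $E$ consist of the last $r$ columns of $I_{N+r}$. The projectors $Q_1$ and $EE^\T$ have equal rank, so
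\[
\nF{(I-Q_1)E}=\nF{(I-EE^\T)Q_1}=\nF{D^2S_1^+}\le4\nF D.
\]
Splitting $\partial_\xi S_1$ into its two blocks gives
\[
\nF{A_\xi}\le4\big(\nF{D\,\partial_\xi D}+\nF{(\partial_\xi D)D}+\nF{(I-Q_1)E\,\partial_\xi H^\T}\big).
\]
Thus the numbers $y_{ia}=\nF{A_{ia}}$ satisfy $\sum y_{ia}^2\lesssim\Lambda^2\dft(H)$. By~\eqref{eq:omega},
\begin{equation}\label{eq:first}
|\mathcal L\omega(Q_1)|\le24\sum_{i,j,a,b}y_{ia}y_{ib}y_{jb}y_{ja}\le24\Big(\sum_{i,a}y_{ia}^2\Big)^2\lesssim\Lambda^4\dft(H)^2.
\end{equation}

\emph{Step 5: the second term.} After renaming indices, each of the four terms of $\mathcal L(dw\wedge\psi)$ equals
\[
\pm\sum_{i,j,a,b}\partial_{ia}w\ \psi(\partial_{ib},\partial_{jb},\partial_{ja}).
\]
Fix $u$, and write $B_{ia}=\partial_{ia}Q_u$. The integrand of $\psi(\partial_{ib},\partial_{jb},\partial_{ja})$ is a signed sum of $24$ traces. Each is the trace of a product of the symmetric matrices $Q_u$, $\partial_uQ_u$, $B_{ib}$, $B_{jb}$ and $B_{ja}$. By cyclicity and transposition, it can be written as
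\[
\tr(B_{ib}M_1B_{ja}M_2B_{jb}M_3),
\]
where $\nS{M_l}\lesssim1$ and the $M_l$ do not depend on the indices. The Cauchy--Schwarz inequality and~\eqref{eq:Qbounds} bound its contribution by a constant times
\[
\Big(\sum_{i,j,a,b}\nF{B_{ib}M_1B_{ja}}^2\Big)^{1/2}\Big(\sum_{i,j,a,b}(\partial_{ia}w)^2\nF{B_{jb}}^2\Big)^{1/2}
\lesssim(r\Lambda^4)^{1/2}\,|\nabla w|\,(r\Lambda^2)^{1/2}.
\]
Hence $|\mathcal L(dw\wedge\psi)|\lesssim r\Lambda^3|\nabla w|$. Together with~\eqref{eq:pont}, \eqref{eq:identity} and~\eqref{eq:first}, this proves~\eqref{eq:grass}.

\emph{Step 6: the Gaussian limit.} Let $N\ge d+2r$. For $P=VV^\T$ with $V\in\Ob_{N,r}$, let $X$ be $\sqrt N$ times the first $d$ rows of $V$, and put $H(P)=Vg(X)$. By the symmetries of $g$ and $w$, both $H$ and $w(X)$ depend only on $P$. Also $\dft(H)=\dft(g(X))$.

The direction $\partial_{ia}$ moves the $a$th column of $V$ with velocity $z_i$. These velocities are orthonormal in $\R^{N\times r}$, and restricting to $d$ rows is a contraction. Hence $\rc H\le\sqrt N+\sqrt N\lambda\le2\sqrt N\lambda$, and the gradient of $w(X)$ on $\mathcal G$ has norm at most $\sqrt N\nF{\nabla w(X)}$.

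Apply~\eqref{eq:grass} with $\Lambda=2\sqrt N\lambda$ and divide by $N^2$. This gives the asserted inequality with the law of $X$, for uniform $V$, in place of $\gamma$. That law converges weakly to $\gamma$ as $N\to\infty$, and all three integrands are bounded and continuous.\qed

\subsection{Proof of Proposition~\ref{prop:ld}}\label{pf:ld}

Until $c_0$ is fixed, implied constants do not depend on it. Let $\mathcal R$ be the set of matrices within Frobenius distance $\sqrt{c_0trd}$ of $\mathcal W$. By (F2), $\gamma(\mathcal R^c)\le e^{-c_0trd/2}$. Define the invariant set
\[
S=\big\{W\in\mathcal R\text{ of rank }r:\ \nF{T_th(W)-f(W)}^2\le c_0tr\big\}.
\]
Let $\mu=\gamma(S)$, which we may assume is positive. Put
\[
\sigma=c_0t^2,\qquad G=T_{t-\sigma}h,\qquad g(Y)=\bar Y^\T G(Y).
\]
Since $\sigma\le t/2$, Lemma~\ref{lem:grad} gives $\rc G^2\le1/t$. It also shows that $g$ satisfies the hypotheses of Proposition~\ref{prop:curv} with $\lambda=C_1/\sqrt t$, for an absolute $C_1\ge1$.

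\emph{The defect is small near $S$.} Fix $W\in S$, and let $g_0=\bar W^\T f(W)$. By Lemma~\ref{lem:grad}(b), $\bar W$ is within $O(\sqrt{c_0tr})$ of a matrix with orthonormal columns. Also $g_0g_0^\T=\bar W^\T\bar W$, because $\range\bar W\subseteq\range f(W)$. As $g_0$ is square, $\dft(g_0)=\dft(\bar W)\lesssim c_0tr$.

Let $Y\sim T_\sigma(W,\cdot)$. Then $\E G(Y)=T_th(W)$, and the variance bound in (F2) gives
\[
\E\nF{G(Y)-T_th(W)}^2\le2\sigma r/t=2c_0tr.
\]
Since $\nF W\le3\sqrt{dr}$, we also have $\E\nF{\bar Y-\bar W}^2\lesssim\E\nF{Y-W}^2/d\lesssim\sigma r\le c_0tr$. Together with the definition of $S$, these bounds give $\E\nF{g(Y)-g_0}^2\lesssim c_0tr$. The function $\sqrt{\dft}$ is $2$-Lipschitz on contractions. Hence, for an absolute $C_2$,
\begin{equation}\label{eq:near}
T_\sigma[\dft(g)](W)\le C_2c_0tr\qquad(W\in S).
\end{equation}

\emph{The weight.} Let $a=2C_2c_0tr$. Fix a smooth $\varphi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Set
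\[
w_0=T_\sigma\mathbf 1_S,\qquad w=w_0\,\varphi(\dft(g)/a).
\]
Both functions are smooth, invariant and bounded, with bounded gradients. We have $\E_\gamma w_0=\mu$. Since $T_\sigma$ is self-adjoint, \eqref{eq:near} gives $\E_\gamma[w_0\dft(g)]\le a\mu/2$. By Markov's inequality, $\E_\gamma w\ge\mu/2$.

On the support of $w$, we have $\lambda^4\dft(g)^2\le16C_1^4C_2^2c_0^2r^2$. Now fix $c_0$ so small that the first term on the right of Proposition~\ref{prop:curv}, with its constant, is at most half of the left side. What remains is
\begin{equation}\label{eq:absorbed}
r\mu\lesssim t^{-3/2}\,\E_\gamma\nF{\nabla w}.
\end{equation}

\emph{The gradient of the weight.} We have $\nF{\nabla\dft(g)}\le4\lambda\sqrt{r\dft(g)}$. So the gradient of $\varphi(\dft(g)/a)$ has norm $\lesssim\lambda\sqrt{r/a}\lesssim1/t$. By~\eqref{eq:kernel} and (F2),
\[
\nF{\nabla w_0}\le\sigma^{-1/2}w_0\sqrt{\log(1/w_0)}.
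\]
Jensen's inequality under the probability measure $w_0\,d\gamma/\mu$ gives $\E_\gamma[w_0\sqrt{\log(1/w_0)}]\le\mu\sqrt{\log(1/\mu)}$. Therefore
\[
\E_\gamma\nF{\nabla w}\lesssim\frac\mu t\Big(1+\sqrt{\log(1/\mu)}\Big).
\]
With~\eqref{eq:absorbed}, this gives $1+\log(1/\mu)\ge ct^5r^2$. Adding $\gamma(\mathcal R^c)$ to $\mu$ and decreasing $c$ proves the proposition.\qed

\subsection{Proof of Theorem~\ref{thm:avg}}\label{pf:avg}

(a) By the Davis--Kahan theorem, each local eigenspace has $\dist_2\le2\varepsilon$ from $V_\star$. Thus $\nS{\check V^{(i)}-V^{(1)}}\le4\sqrt2\varepsilon\le6\varepsilon$. Theorem~\ref{thm:alg} gives the cost and the bound $42\varepsilon$. For the last claim we may assume $\varepsilon\le1/84$, since $\dist_2\le1$.

Let $[V_\star,V_\perp]$ diagonalize $\Sigma$, with diagonal blocks $\Lambda_1,\Lambda_2$. Let $E^i_{jk}$ be the blocks of $E^i=\hat\Sigma^i-\Sigma$ in this basis. Write $\tilde V^{(i)}=(V_\star+V_\perp Y_i)M_i$, where $M_i=V_\star^\T\tilde V^{(i)}$. Then $\nS{Y_i}\lesssim\varepsilon$ and $\nS{M_i-M_1}\le42\varepsilon$. As in~\cite{CBD21}, invariance of the local eigenspace gives
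\[
Y_i\Lambda_1-\Lambda_2Y_i=E^i_{21}+E^i_{22}Y_i-Y_iE^i_{11}-Y_iE^i_{12}Y_i.
\]
The operator on the left has inverse $F\mapsto\int_0^\infty e^{u\Lambda_2}Fe^{-u\Lambda_1}\,du$, which has norm at most $1/\delta$ for the spectral norm. Averaging over $i$ gives
\[
\Big\|\frac1m\sum_iY_i\Big\|_2\le\frac1\delta\Big\|\frac1m\sum_iE^i\Big\|_2+O(\varepsilon^2).
\]
Let $V_{\rm av}=\frac1m\sum_i\tilde V^{(i)}$. Then $V_\perp^\T V_{\rm av}=(\frac1m\sum_iY_i)M_1+O(\varepsilon^2)$ in the spectral norm. Finally $\sigma_{\min}(V_{\rm av})\ge1/2$, so $\dist_2(\tilde V,V_\star)\le2\nS{V_\perp^\T V_{\rm av}}$.

(b) Draw $(X,Y)\sim\gamma_\tau$ with $\tau=\varepsilon^2/64$. Let $\hat\Sigma^1,\hat\Sigma^2$ be the projectors onto their ranges, and let $\Sigma$ be their mean. With probability at least $0.98$, all principal angles satisfy $\varepsilon/32\le\sin\theta_j\le\varepsilon/\sqrt2$. The two ranges have bases
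\[
U_\pm=U\cos(\Theta/2)\pm U'\sin(\Theta/2),\qquad[U,U']\in\Ob_{d,2r}.
\]
Then $\Sigma=U\cos^2(\Theta/2)U^\T+U'\sin^2(\Theta/2)U'^\T$. So $V_\star=U$, $\delta=\cos\theta_{\max}$ and $\nS{\hat\Sigma^i-\Sigma}=\frac12\sin\theta_{\max}$, and Assumption~\ref{asm} holds.

The outputs have the form $U_+Z_1$ and $U_-Z_2$ with $Z_1,Z_2\in\Ob_r$. If the scheme succeeds, then
\[
\tfrac12\nS{\sin(\Theta/2)(Z_1-Z_2)}=\nS{U'^\T V_{\rm av}}\le\dist_2(\tilde V,V_\star)\le A\varepsilon^2.
\]
Hence $\nS{Z_1-Z_2}\le128A\varepsilon$, and the outputs are within $O(A\sqrt{\tau r})$ in the Frobenius norm. This happens with probability at least $1/2$. Apply Lemma~\ref{lem:guess} and Theorem~\ref{thm:agree}.\qed

\subsection{Proof of Theorem~\ref{thm:pca}}\label{pf:pca}

(a) For $u\ge1$ and $n\ge r_\star+u$, a Gaussian sample covariance satisfies $\nS{\hat\Sigma-\Sigma}\lesssim\nS\Sigma\sqrt{(r_\star+u)/n}$ with probability at least $1-e^{-u}$~\cite{KL17}. Apply this with $u=\ell+1$ to the $m$ local samples and to the pooled sample. Then use Theorem~\ref{thm:avg}(a) with $\varepsilon=C\varepsilon_n$.

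(b) We simulate the samples from a correlated Gaussian pair. Let $\tau=d/(9n)$ and $\rho=e^{-\tau}$. For independent $W,Z_1,Z_2\sim\gamma$, put
\[
X_i=\sqrt\rho\,W+\sqrt{1-\rho}\,Z_i,\qquad\Sigma=I+\rho WW^\T/d.
\]
Then $(X_1,X_2)\sim\gamma_\tau$ and $(W,X_i)\sim\gamma_{\tau/2}$. If $W\in\mathcal W$, then $\Sigma$ lies in the stated class, and its leading eigenspace is $\range W$.

Machine $i$ privately draws Gaussian matrices $L_i\in\R^{r\times n}$ and $N_i\in\R^{d\times n}$, and forms the data matrix
\[
D_i=\frac{X_iL_i}{\sqrt d}+N_i\Big(I_n-\frac{1-\rho}dL_i^\T L_i\Big)^{1/2}.
\]
The square root exists if $\nS{L_i}\le3\sqrt n$. By (F1), this fails with probability at most $e^{-n/2}$, in which case we set $D_i=0$. Otherwise, given $W$ and $L_i$, the matrix $D_i-\sqrt{\rho/d}\,WL_i$ is Gaussian. So, given $W$, the pair $(D_1,D_2)$ is within total variation distance $2e^{-n/2}$ of two independent samples of size $n$ from $N(0,\Sigma)$.

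The conditional law of $D_i$ given $X_i$ does not change when $X_i$ is replaced by $X_iO$ with $O\in\Ob_r$. Machine $i$ can therefore carry out the simulation from $X_iX_i^\T$ alone.

Run the protocol on $D_1,D_2$. By Lemma~\ref{lem:angles}, with probability at least $0.99\cdot\frac23-2e^{-n/2}-0.04\ge\frac12$, it succeeds and both $\range X_i$ have $\dist_2\le4\sqrt\tau$ from $\range W$. On this event, $\tilde V^{(i)}$ has $\dist_2\lesssim A\sqrt\tau$ from $\range X_i$. Let machine $i$ replace it by a nearest orthonormal basis of $\range X_i$. The two new bases are within $O(A\sqrt{\tau r})$ of each other in the Frobenius norm. Lemma~\ref{lem:guess} and Theorem~\ref{thm:agree} give $B+1\ge e^{-CA^2}r^2d/n$.\qed

\end{document}
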